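\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\RC}{R_T^{\mathrm{C}}}
\newcommand{\RDB}{\widehat{R}_T^{\,\mathrm{DB}}}

\title{Multi-Dueling Bandits from the AM--GM Inequality:\\
A Short Proof of the Best-of-Both-Worlds Condorcet Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-dueling bandit, the learner submits $m$ arms at a time and is told only which one won. \citet{akash2026} showed that, given a Condorcet winner, one algorithm has pseudo-regret $O(\sqrt{KT})$ against adversarial preferences and $O(\sum_{i\neq a^\star}\log T/\Delta_i)$ against stochastic ones. Their proof is a reduction to \texttt{Versatile-DB}, whose guarantee rests in turn on the analysis of Tsallis-INF. We prove the whole theorem, that analysis included, in under two pages and without invoking any earlier result. One use of the AM--GM inequality bounds the cost of a round by an explicit fraction, and both regimes follow from that fraction. The resulting bounds are slightly smaller than the ones originally stated.
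\end{abstract}

\section{Introduction}

Multi-dueling bandits model a system that displays several options and sees which one a user picks. Such a system may not know whether preferences are stable, so it should ideally have logarithmic regret when they are and square-root regret when they are not. The main theorem of \citet[Theorem~4.1]{akash2026} provides this \emph{best-of-both-worlds} guarantee under the Condorcet objective.

The existing proof has three layers. Multi-way feedback is reduced to duels, duels are reduced to two bandit learners \citep{saha2022}, and each learner is controlled by the Tsallis-INF analysis of \citet{zimmert2021}. Almost all the difficulty is in the last layer. The simplified treatments of that layer that we know of change the learning rate and lose large constants, so they do not recover the theorem. We show that a more elementary argument recovers it in full.

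\subsection{Contributions}

\begin{enumerate}[leftmargin=*, itemsep=2pt]
\item \textbf{The Learner: One Inequality for Both Regimes.} We bound the regret of Tsallis-INF directly from the formula for its weights (Lemma~\ref{lem:key}). The proof needs no conjugate function, Bregman divergence, Taylor expansion, local norm or general regret lemma. It treats all arms and all rounds alike.
\item \textbf{The Reduction: A Random Pair of Slots.} Viewing the choice model as a duel between two random slots gives the feedback law in a few lines, for even and odd $m$ together (Lemmas~\ref{lem:feedback} and~\ref{lem:equiv}).
\item \textbf{The Guarantee at Full Strength.} Theorem~\ref{thm:main} implies both bounds of \citet[Theorem~4.1]{akash2026} for every $K$, $m$ and $T$. It also removes their additive $\sqrt K$ term.
\end{enumerate}

\subsection{Related work}

The choice model and the device of replicating two arms are due to \citet{saha2018}. \citet{gajane2024} uses the same multiset and the same affine feedback law as we do. Both papers simulate the choice model by a random pair of slots for their lower bounds, and we borrow that view. Letting two bandit learners duel was proposed by \citet{ailon2014}. The identity between their regrets and the dueling regret, and its use under the Condorcet assumption, are taken from \citet{saha2022}.

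Tsallis-INF descends from the forecaster of \citet{audibert2009}. Its best-of-both-worlds analysis is due to \citet{zimmert2021}, who build on the self-bounding argument of \citet{wei2018}. We keep their plan: subtract the observed loss from all estimates, telescope a potential, and let the regret bound itself. They carry it out with Fenchel conjugates and second-order expansions, and their refined stability estimate requires a small learning rate, so the first rounds are handled separately. Our two estimates in~\eqref{eq:two} are counterparts of the first two parts of their Lemma~11.

The simplest earlier proof that we know of is the note of \citet{lee2025}. It avoids conjugates by way of a general local-norm lemma for follow-the-regularized-leader, which is proved with Bregman divergences and Taylor's theorem. It must then control the intermediate point of the expansion. With the learning rate halved, it obtains $32\sqrt{(K-1)T}$ and $256\sum_i(1+\log T)/\Delta_i$, whereas the theorem needs the constants $4$ and $16$. \citet{ito2025} analyze self-play with the same halved rate, also with larger constants.

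Maximizing the stability term one coordinate at a time is standard; see \citet[Appendix~D]{dann2023} and \citet[Lemma~8]{ito2024}. Our AM--GM step is an instance of this, and our telescoping is the usual be-the-leader argument \citep{kalai2005}. The simplification lies in keeping the exact value of the maximum. Its expectation is at most a fraction that is finite from the first round, and each regime follows from one line of algebra on that fraction.

\section{Preliminaries}

There are $K\ge2$ arms and $T\ge1$ rounds. The environment fixes matrices $P_1,\dots,P_T\in[0,1]^{K\times K}$ with $P_t(i,j)+P_t(j,i)=1$ for all $i,j$. In round $t$ the learner fills $m\ge2$ slots with arms $\mathcal A_t(1),\dots,\mathcal A_t(m)$, repetitions allowed, and observes a winning slot $I_t$. We write $\E_t$ for expectation given rounds $1,\dots,t-1$. Logarithms are natural.

\paragraph{Choice Model.} Slot $j$ wins with probability
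\begin{equation}\label{eq:choice}
\binom m2^{-1}\sum_{j'\neq j}P_t\bigl(\mathcal A_t(j),\mathcal A_t(j')\bigr).
\end{equation}

\paragraph{Condorcet Setting.} Performance is measured against one arm that is never at a disadvantage.

\begin{assumption}[Condorcet Winner]\label{ass:cw}
Some arm $a^\star$ has $\Delta_t(i):=P_t(a^\star,i)-\frac12\ge0$ for all $i$ and $t$.
\end{assumption}

The regret is $\RC:=\sum_{t=1}^T\frac1m\sum_{j=1}^m\Delta_t(\mathcal A_t(j))$. The setting is \emph{stochastic} if $P_t$ does not depend on $t$ and the gaps $\Delta_i:=\Delta_t(i)$ are positive for $i\ne a^\star$.

\section{The MetaDueling Reduction}

\subsection{Algorithm Description}

\texttt{Versatile-DB} consists of two copies of the following learner.

\begin{definition}[Tsallis-INF Learner]\label{def:learner}
Start from $\hat L_0=0\in\mathbb R^K$. In round $t$, set
\begin{equation}\label{eq:weights}
p_t(i):=\frac{t}{z_t(i)^2},\qquad z_t(i):=\hat L_{t-1}(i)+\lambda_t>0,
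\end{equation}
where the scalar $\lambda_t$ makes $p_t$ sum to one. Draw $k_t\sim p_t$, receive a loss $\ell_t\in[0,1]$, and set
\[
\hat\ell_t(i):=\ell_t\,\ind[k_t=i]/p_t(i),\qquad \hat L_t:=\hat L_{t-1}+\hat\ell_t.
\]
The learner's regret to arm $a$ is $\rho(a):=\E\sum_{t=1}^T\bigl(\ell_t-\hat\ell_t(a)\bigr)$.
\end{definition}

The scalar $\lambda_t$ exists and is unique, because $\sum_i t/(\hat L_{t-1}(i)+\lambda)^2$ decreases continuously from $\infty$ to $0$ on $\lambda>-\min_i\hat L_{t-1}(i)$. Formula~\eqref{eq:weights} is the usual explicit form of the minimizer of $\langle q,\hat L_{t-1}\rangle-2\sqrt t\sum_i\sqrt{q(i)}$ over probability vectors $q$.

\begin{algorithm}[ht]
\caption{\texttt{MetaDueling} with \texttt{Versatile-DB} \citep{akash2026,saha2022}}
\label{alg:main}
\begin{algorithmic}[1]
\State Start two Tsallis-INF learners, indexed by $+1$ and $-1$
\For{$t=1,\dots,T$}
\State Draw $x_t\sim p_{+1,t}$ and $y_t\sim p_{-1,t}$ independently
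\State By a fair coin, set $(n_x,n_y)$ to $(\lceil m/2\rceil,\lfloor m/2\rfloor)$ or to $(\lfloor m/2\rfloor,\lceil m/2\rceil)$
\State Put $x_t$ in the first $n_x$ slots and $y_t$ in the remaining $n_y$ slots
\State Observe $I_t$ and set $o_t\gets\ind[I_t\le n_x]$
\State Give the learners the losses $\ell_{+1,t}\gets1-o_t$ and $\ell_{-1,t}\gets o_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Two Conventions]\label{rem:conv}
The pseudocode of \citet{akash2026} sets $o_t=\ind[\mathcal A_t(I_t)=x_t]$, while their proof of the feedback law counts slots, as Algorithm~\ref{alg:main} does. The two differ only when $x_t=y_t$. There the slot version is the one that makes the theorem true (Appendix~\ref{app:ties}).

They also leave the tuning of \texttt{Versatile-DB} to \citet{saha2022}, whose bounds come from Theorem~1 of \citet{zimmert2021} with importance-weighted estimates. Definition~\ref{def:learner} uses the tuning of that theorem, $\eta_t=2/\sqrt t$. The regularizer displayed in the arXiv version of \citet{saha2022} has a different prefactor and is concave; we read it as a misprint for this one.
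\end{remark}

\subsection{Rescaled Feedback and Regret Equivalence}

Let
\[
\beta_m:=\lfloor m/2\rfloor\,\lceil m/2\rceil\Big/\binom m2 .
\]
This equals $\frac{m}{2(m-1)}$ for even $m$ and $\frac{m+1}{2m}$ for odd $m$. It is therefore the constant of \citet{akash2026}, and $\beta_m>\frac12$. Their rescaled dueling regret is $\RDB:=\frac{\beta_m}2\sum_{t=1}^T(\Delta_t(x_t)+\Delta_t(y_t))$.

\begin{lemma}[Rescaled Feedback]\label{lem:feedback}
$\E_t[o_t\mid x_t,y_t]=\frac12+\beta_m\bigl(P_t(x_t,y_t)-\frac12\bigr)$.
\end{lemma}

\begin{lemma}[Regret Equivalence]\label{lem:equiv}
The regrets $\rho_{+1},\rho_{-1}$ of the two learners satisfy
\[
\beta_m\,\E[\RC]=\E[\RDB]=\tfrac12\bigl(\rho_{+1}(a^\star)+\rho_{-1}(a^\star)\bigr).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:reduction}.

\section{Main Results: Condorcet Setting}

\subsection{Best-of-Both-Worlds Guarantee}

\begin{theorem}[Main Result]\label{thm:main}
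Under Assumption~\ref{ass:cw}, Algorithm~\ref{alg:main} has both of the following properties for every $T\ge1$.

\textbf{(i) Adversarial bound.} For all $P_1,\dots,P_T$,
\[
\E[\RC]\le\frac{4\sqrt{KT}}{\beta_m}\le8\sqrt{KT}.
\]

\textbf{(ii) Self-bounding bound.} Let $\Delta_i>0$, $i\ne a^\star$, be any numbers for which
\begin{equation}\label{eq:self}
\E[\RDB]\ge\frac12\,\E\sum_{t=1}^T\sum_{i\ne a^\star}\bigl(p_{+1,t}(i)+p_{-1,t}(i)\bigr)\,\beta_m\Delta_i .
\end{equation}
Then
\[
\E[\RC]\le\frac1{\beta_m^2}\sum_{i\ne a^\star}\frac{16\log T+16}{\Delta_i}+\frac{4\log T+4}{\beta_m}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:main}, averages Lemma~\ref{lem:key} below over the two learners.

\begin{remark}[Comparison with Prior Work]
Under the same hypotheses, \citet{akash2026} state the bounds
\[
\frac{4\sqrt{KT}+1}{\beta_m}\qquad\text{and}\qquad
\frac1{\beta_m^2}\sum_{i\ne a^\star}\frac{16\log T+48}{\Delta_i}+\frac{4\log T+12}{\beta_m}+\frac{8\sqrt K}{\beta_m}.
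\]
Theorem~\ref{thm:main} implies each of them term by term. We do not claim the best known constant in (ii): the longer analysis of \citet{zimmert2021} has $4$ in place of the leading $16$, with further additive terms.
\end{remark}

\subsection{Stochastic Condorcet Setting}

\begin{corollary}[Logarithmic Regret]
In the stochastic setting, $\E[\RC]\le(1+\log T)\bigl(8+\sum_{i\ne a^\star}64/\Delta_i\bigr)$.
\end{corollary}

\begin{proof}
Since $x_t\sim p_{+1,t}$ and $y_t\sim p_{-1,t}$, the true gaps satisfy~\eqref{eq:self} with equality. Apply Theorem~\ref{thm:main}(ii) and $\beta_m>\frac12$.
\end{proof}

\subsection{Key Technical Lemma}

\begin{lemma}[Regret of One Learner]\label{lem:key}
Let the losses $\ell_t\in[0,1]$ in Definition~\ref{def:learner} depend arbitrarily on the past, on $k_t$ and on further randomness. For every arm $a$,
\[
\text{\rm(a)}\quad\rho(a)\le4\sqrt{KT},
\qquad\qquad
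\text{\rm(b)}\quad\rho(a)\le\E\sum_{t=1}^T\Bigl(\frac2t+4\sum_{i\ne a}\sqrt{\frac{p_t(i)}t}\Bigr).
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. It charges arm $i$ in round $t$ the amount $(1-p_t(i))/(z_t(i)-1)$, in addition to the cost of increasing $t$. Subtracting the observed loss from every estimate produces the numerator, which is small for a dominant arm. The same subtraction produces the $-1$ in the denominator. This is harmless even at $t=1$, because the denominator can approach zero only if the numerator does too.

\section{Extensions}

\textbf{Adaptive Preferences:} The proofs allow $P_t$ to depend on earlier rounds, and they never use the sign of $\Delta_t(i)$. Theorem~\ref{thm:main} thus holds for pseudo-regret relative to any fixed arm $a^\star$, against adaptive adversaries.

\textbf{Varying Subset Sizes:} For a fixed sequence of sizes $m_t$, put $\beta:=\min_t\beta_{m_t}$. Under Assumption~\ref{ass:cw}, the proof of Lemma~\ref{lem:equiv} gives $\beta\,\E[\RC]\le\frac12(\rho_{+1}(a^\star)+\rho_{-1}(a^\star))$. This is all that Appendix~\ref{app:main} needs, so both bounds hold with $\beta$ in place of $\beta_m$, when the hypothesis of (ii) is read as~\eqref{eq:self2}.

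\section{Discussion and Conclusion}

The Condorcet guarantee for multi-dueling bandits follows from a count of pairs of slots, the variance of an indicator, and the AM--GM inequality. Lemma~\ref{lem:key} makes no reference to duels, so it also serves as a short analysis of Tsallis-INF for ordinary bandits at its original learning rate. We have not addressed the lower bounds or the Borda results of \citet{akash2026}, which are separate from their main theorem.

\appendix

\section{Proofs for Condorcet Setting}

\subsection{Proofs of Lemmas~\ref{lem:feedback} and~\ref{lem:equiv} (The Reduction)}
\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:feedback}]
The law~\eqref{eq:choice} is that of the winner of a duel between a uniformly random pair of distinct slots. Call the first $n_x$ slots and the last $n_y$ slots the two blocks. The pair meets both blocks with probability $n_xn_y/\binom m2=\beta_m$, and then $o_t$ has mean $P_t(x_t,y_t)$. Otherwise $o_t$ records which block contains the pair. It then has mean $\frac12$, because $(n_x,n_y)$ and $(n_y,n_x)$ have the same law.
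\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
The first equality holds because $n_x$ and $n_y$ have mean $m/2$ given $(x_t,y_t)$. For the second, Lemma~\ref{lem:feedback} and the conditional independence of $x_t$ and $y_t$ give
\begin{align*}
\E_t[\hat\ell_{+1,t}(a^\star)]&=\E_t[1-o_t\mid x_t=a^\star]=\tfrac12-\beta_m\E_t[\Delta_t(y_t)],\\
\E_t[\hat\ell_{-1,t}(a^\star)]&=\E_t[o_t\mid y_t=a^\star]=\tfrac12-\beta_m\E_t[\Delta_t(x_t)].
\end{align*}
Subtract both from $\ell_{+1,t}+\ell_{-1,t}=1$, take expectations, and sum over $t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key} (Regret of One Learner)}
\label{app:key}

\begin{proof}
Put $u_t(i):=\hat\ell_t(i)-\ell_t=\ell_t\bigl(\ind[k_t=i]/p_t(i)-1\bigr)$ and $U_t:=u_1+\dots+u_t$, so that $\rho(a)=-\E[U_T(a)]$. Since $\ell_t\in[0,1]$ and $\ind[k_t=i]$ has conditional variance $p_t(i)(1-p_t(i))$,
\begin{equation}\label{eq:u}
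\langle p_t,u_t\rangle=0,\qquad u_t(i)\ge-1,\qquad p_t(i)\,\E_t[u_t(i)^2]\le1-p_t(i).
\end{equation}
As $K\ge2$, we have $0<p_t(i)<1$. Hence $z_t(i)=\sqrt{t/p_t(i)}>1$ and $z_t(i)+u_t(i)>0$. For a probability vector $q$, define
\[
h(q):=\sum_i\sqrt{q(i)}-1,\qquad F_t(q):=2\sqrt t\,h(q)-\langle q,U_t\rangle .
\]

\textbf{Step 1: One round.} Write $p,z,u$ for $p_t(i),z_t(i),u_t(i)$. By AM--GM, followed by $t=pz^2$,
\[
2\sqrt{t\,q(i)}-q(i)(z+u)\;\le\;\frac t{z+u}\;=\;2\sqrt{tp}-p(z+u)+\frac{pu^2}{z+u}.
\]
Sum over $i$. The vector $z_t+u_t$ differs from $U_t$ by a constant vector, which cancels because $q$ and $p_t$ both sum to one. Therefore, for every $q$,
\[
F_t(q)\le F_t(p_t)+S_t,\qquad\text{where } S_t:=\sum_i\frac{p_t(i)\,u_t(i)^2}{z_t(i)+u_t(i)} .
\]

\textbf{Step 2: Telescoping.} Since $\langle p_t,u_t\rangle=0$, we have $F_t(p_t)=F_{t-1}(p_t)+2(\sqrt t-\sqrt{t-1})\,h(p_t)$. Apply Step~1 with $q=p_{t+1}$ for $t<T$, and with the point mass $q=e_a$ for $t=T$. As $F_0=0$ and $F_T(e_a)=-U_T(a)$, adding these inequalities and taking expectations gives
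\begin{equation}\label{eq:master}
\rho(a)\le\E\sum_{t=1}^T\Bigl(2\bigl(\sqrt t-\sqrt{t-1}\bigr)h(p_t)+\E_t[S_t]\Bigr).
\end{equation}

\textbf{Step 3: The fraction.} Write $r=\sqrt{p_t(i)}$. By~\eqref{eq:u}, the $i$th term of $\E_t[S_t]$ is at most
\[
g:=\frac{1-p_t(i)}{z_t(i)-1}=\frac{r(1-r^2)}{\sqrt t-r}.
\]
From $\sqrt t-r\ge\sqrt t\,(1-r)$ we get $\sqrt t\,g\le r+r^2$, and in particular $g\le2r/\sqrt t$. Substituting this back,
\[
\sqrt t\,g=r(1-r^2)+rg\le2(r-r^2)+2r^2/\sqrt t .
\]
Over all arms, $r$ sums to $h(p_t)+1$ and $r^2$ sums to $1$. So the two bounds on $\sqrt t\,g$ give
\begin{equation}\label{eq:two}
\E_t[S_t]\le\frac{h(p_t)+2}{\sqrt t}
\qquad\text{and}\qquad
\E_t[S_t]\le\frac{2h(p_t)}{\sqrt t}+\frac2t .
\end{equation}

For (a), insert the first of these into~\eqref{eq:master}. With $h(p_t)\le\sqrt K-1$ (Cauchy--Schwarz) and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$,
\[
\rho(a)\le2\sqrt T\,(\sqrt K-1)+2\sqrt T\,(\sqrt K+1)=4\sqrt{KT}.
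\]
For (b), insert the second, and use $\sqrt t-\sqrt{t-1}\le1/\sqrt t$ and $0\le h(p_t)\le\sum_{i\ne a}\sqrt{p_t(i)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Write $R=\E[\RC]$ and $\beta=\beta_m$. By Lemma~\ref{lem:equiv}, $\beta R$ is the average of the two learners' regrets to $a^\star$.

\textbf{Part (i).} Lemma~\ref{lem:key}(a) gives $\beta R\le4\sqrt{KT}$, and $\beta>\frac12$.

\textbf{Part (ii).} By Lemma~\ref{lem:equiv}, condition~\eqref{eq:self} says that
\begin{equation}\label{eq:self2}
R\ge\frac12\,\E\sum_{t=1}^T\sum_{i\ne a^\star}\bigl(p_{+1,t}(i)+p_{-1,t}(i)\bigr)\Delta_i .
\end{equation}
In Lemma~\ref{lem:key}(b), use AM--GM in the form $4\sqrt{p/t}\le\frac12\beta\Delta_i\,p+8/(\beta\Delta_i t)$. Averaging over the two learners and applying~\eqref{eq:self2},
\[
\beta R\le\frac{\beta R}2+\Bigl(2+\sum_{i\ne a^\star}\frac8{\beta\Delta_i}\Bigr)\sum_{t=1}^T\frac1t .
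\]
Solve for $R$ and use $\sum_{t\le T}1/t\le1+\log T$.
\end{proof}

\section{The Convention for Equal Arms}
\label{app:ties}

This appendix supports Remark~\ref{rem:conv} and is not part of the proof. Suppose that $o_t$ were set to $1$ whenever $x_t=y_t$. Take $K=m=2$ and $P_t(1,2)=\frac34$ for all $t$. If $\E[\RC]$ were $o(T)$, then $x_t=y_t=1$ in all but $o(T)$ rounds in expectation. Learner $-1$ would have expected total loss $T-o(T)$, while $\E\sum_t\hat\ell_{-1,t}(2)=\frac34T+o(T)$. Thus $\rho_{-1}(2)=T/4-o(T)$, contradicting Lemma~\ref{lem:key}(a). So the theorem fails under that reading. Any rule that gives $o_t\in[0,1]$ conditional mean $\frac12$ when $x_t=y_t$ preserves Lemma~\ref{lem:feedback}, and with it the whole proof.

\end{document}
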